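# Root Activity and the Word Length of Nearly Optimal Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract:** A plant $b/a$ of order $N$ is to be controlled by $y/x$, of order $d\le N-2$, so that the root radius of $ax+by$ is as small as possible. Optimal controllers often produce multiple roots, which are very sensitive to rounding. We ask how closely the optimal radius can be approached when the $2d+1$ controller coefficients have $\beta$ binary digits after the point. For almost every plant, provided that no coefficient bound is active at an optimum, the gap is $2^{-(2d+1)\beta/\kappa}$ up to a power of $\beta$. Here $\kappa$ is an explicit function of $d$ and the multiplicities of the active roots. The volume of the set of controllers within $\delta$ of optimal is of order $\delta^\kappa$. This volume formula also holds near any nondegenerate local minimizer with active bounds, each of which adds $1/2$ to the expression for $\kappa$.

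*Keywords:* Polynomial optimization, fixed-order control, finite word length, Diophantine approximation

## 1. INTRODUCTION

Write $\mathcal P_j$ for the real polynomials of degree at most $j$. A *plant* is a coprime pair $\Gamma=(a,b)$, with $a$ monic of degree $N$ and $b\in\mathcal P_{N-1}$. "Almost every plant" refers to Lebesgue measure on $\mathbb R^{2N}$. Fix $0\le d\le N-2$ and put
$$n=N+d,\qquad m=2d+1,\qquad k=n-m\ge1 .$$
A *controller* is a pair $K=(x,y)$, with $x$ monic of degree $d$ and $y\in\mathcal P_d$. It is *feasible* if its $m$ free coefficients lie in $[\ell,u]$, where $\ell<u$ and infinite bounds are allowed. The objective is the root radius $\rho(p)$, the largest modulus of a root of $p=ax+by$. Roots of that modulus are *active*.

Let $n_A$ be the number of active roots, with multiplicity, and $n_B$ the number of coefficients on a bound. Eaton et al. (2015, 2017) show that some optimal controller has $n_A+n_B\ge 2d+2$. For $d=N-2$ without bounds, Blondel et al. (2012) show that some optimal polynomial has at most two distinct roots.

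An error $\varepsilon$ in the coefficients can move a root of multiplicity $\mu$ by about $\varepsilon^{1/\mu}$. Rounding an optimal controller therefore calls for $\mu\log_2(1/\delta)$ digits to guarantee accuracy $\delta$. But the best controller of a given word length need not be a rounded optimal one. How many digits does it need?

The fragility of optimized controllers is well known (Keel and Bhattacharyya, 1997). Work on finite word length mainly chooses a good realization of a given controller (Gevers and Li, 1993; Chen et al., 2002). Lee et al. (2025) obtain integer denominators by raising the order, and Liu (2026) constructs special plants whose stabilizing static gains need superpolynomially many bits. We know of no earlier determination of the rate studied here.

## 2. A THEOREM ON ROOT ACTIVITY AND WORD LENGTH

Given a controller, let $\mu_\lambda$ be the multiplicity of the active root $\lambda$, and let $n_O$ be the number of distinct real active roots of odd multiplicity. Define
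$$\kappa=d+\frac{n_B}2+\frac14\Big(n_O+\sum_\lambda\mu_\lambda^2\Big),\tag{1}$$
where the sum runs over the distinct active roots, including both members of each conjugate pair.

Let $\rho_*$ be the optimal root radius, and $S(\delta)$ the set of feasible controllers with root radius at most $\rho_*\exp\delta$. Let $\rho_\beta$ be the least root radius of a feasible controller with coefficients in $2^{-\beta}\mathbb Z$, for $\beta\in\mathbb N$.

**Theorem 1.** Fix $N,d,\ell,u$. The following holds for almost every plant for which no optimal controller has a coefficient on a bound. (This restriction is vacuous if $\ell=-\infty$, $u=\infty$.) The optimal controller is unique and $\rho_*>0$. With $\kappa$ evaluated at that controller, $\operatorname{vol}S(\delta)\asymp\delta^\kappa$ as $\delta\downarrow0$, and there is a plant-dependent $C$ such that
$$\beta^{-C}\,2^{-m\beta/\kappa}\le\rho_\beta-\rho_*\le\beta^{C}\,2^{-m\beta/\kappa}$$
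for all large $\beta$. Moreover $\kappa\ge d+(d+1)^2/(2k)$.

Thus accuracy $\delta$ requires, and is achieved with,
$$\frac{\kappa}{2d+1}\log_2\frac1\delta+O\Big(\log\log\frac1\delta\Big)$$
digits per coefficient.

Section 3 shows that $S(\delta)$ is comparable to a thin box at a nondegenerate minimizer. Section 4 shows that unconstrained minimizers are almost always nondegenerate. Section 5 shows that the box is not persistently aligned with any fixed subspace. Section 6 deduces that it meets the grid about as soon as its volume permits.

## 3. A THEOREM ON NEARLY OPTIMAL CONTROLLERS

Bounds may be active in this section. Fix a feasible $K_*$ with closed-loop polynomial $p_*$, and write $\rho_*=\rho(p_*)>0$. Let $c$ be the number of distinct nonreal conjugate pairs of active roots, and let $e=n_A+n_B-2d-2$ be the *excess activity*.

Let $\lambda$ be an active root of multiplicity $\mu$. For $p$ near $p_*$ and $\sigma$ near $0$, write the roots of $p$ near $\lambda$ as $\lambda\exp(\sigma+\mathrm i\theta_l)$. They have modulus at most $\rho_*\exp\sigma$ exactly when all $\operatorname{Im}\theta_l\ge0$. Put $\varphi=\mu^{-1}\sum\operatorname{Re}\theta_l$ and
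$$\prod_l(\theta-\theta_l+\varphi)=\theta^\mu+\sum_{j=1}^\mu(A_j+\mathrm iB_j)\theta^{\mu-j}.\tag{2}$$
The real coefficients $A_j,B_j$ are analytic in $(p,\sigma)$, and $A_1=0$. If $\lambda$ is real, then $A_j=0$ for odd $j$ and $B_j=0$ for even $j$.

The *normal coordinates* $\xi_i$ are the remaining $A_j,B_j$, for each active $\lambda$ with $\operatorname{Im}\lambda\ge0$, together with the slacks of the active bounds. We reverse the signs of $B_1$ and $A_2$. There are $n_A+n_B-c$ normal coordinates. Give $A_j$ the *weight* $j/2$, give $B_j$ the weight $(j+1)/2$, and give each slack the weight $1$. The coordinates of weight one are $-B_1$, $-A_2$ and the slacks. The same two coefficients of a root cluster govern the first-order theory of Burke and Overton (2001); here we need all of them.

We call $K_*$ *nondegenerate* if the following hold.

- **(N1)** The $\xi_i$, as functions of $(K,\sigma)$, have independent differentials at $(K_*,0)$. They then extend to an analytic chart $(\xi,t)$ centered there, with $t\in\mathbb R^{c-e}$. Write $\sigma=\Phi(\xi,t)$.
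- **(N2)** $\partial\Phi/\partial\xi_i(0)>0$ for every $\xi_i$ of weight one.
- **(N3)** $\Phi(0,t)$ has zero gradient and positive definite Hessian at $t=0$.

These are the usual constraint qualification, strict complementarity and second-order conditions.

Write $K=K_*+v$, with $v=(v_x,v_y)\in\mathcal V=\mathcal P_{d-1}\times\mathcal P_d$, and put $R_v=(av_x+bv_y)/p_*$. Let $\sum_{j=1}^\mu\gamma_j(v)\theta^{-j}$ be the polar part of $R_v(\lambda\exp \mathrm i\theta)$ at $\theta=0$. Each $\gamma_j$ is linear in $v$. By Weierstrass preparation,
$$\theta^\mu\big(1+R_v(\lambda\exp\mathrm i\theta)\big)=Q(\theta)U(\theta),\qquad Q=\theta^\mu+\sum_jQ_j\theta^{\mu-j},$$
with $U=1$ when $v=0$. Comparing coefficients gives
$$Q_j=\gamma_j+\sum_{l\ge j}\gamma_l\,O(v),\qquad \gamma_j=Q_j+\sum_{l\ge j}Q_l\,O(v),\tag{3}$$
where each $O(v)$ is analytic and vanishes at $v=0$. The polynomial (2) is $Q(\theta+\varphi-\mathrm i\sigma)$, and $\varphi=-\operatorname{Re}Q_1/\mu$. So at fixed $\sigma$ the differentials of $A_j$ ($j\ge2$) and $B_j$ are $\operatorname{Re}\gamma_j$ and $\operatorname{Im}\gamma_j$.

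Suppose that $K_*$ is nondegenerate. At fixed $\sigma$ the forms $d\xi_i$ satisfy exactly one linear relation, namely $\sum_i(\partial\Phi/\partial\xi_i)\,d\xi_i=0$. Delete one form of weight one. Complete the others to linear coordinates $v_1,\dots,v_m$ on $\mathcal V$ by adding $c-e$ forms of weight $1/2$. If $w_i$ is the weight of $v_i$, define
$$\Pi(\delta)=\{v:\ |v_i|\le\delta^{w_i}\text{ for all }i\}.$$
The normal coordinates of a real root have total weight $(\mu^2+2\mu)/4$, plus $1/4$ if $\mu$ is odd. Those of a conjugate pair have total weight $(\mu^2+2\mu-1)/2$. It follows that $\sum w_i=\kappa$.

**Theorem 2.** Let $K_*$ be nondegenerate, and restrict $S(\delta)$ to a sufficiently small neighborhood of $K_*$. There is a constant $C$ such that, for each small $\delta>0$ and some controller $K_\delta$,
$$K_\delta+C^{-1}\Pi(\delta)\subset S(\delta)\subset K_*+C\,\Pi(\delta).$$
In particular $\operatorname{vol}S(\delta)\asymp\delta^\kappa$.

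**Proof.** *A Lipschitz estimate.* Give $\sigma$ the weight $1$. The *order* of an analytic function of $(v,\sigma)$ is the least weight of a monomial in its Taylor series. The real and imaginary parts of $\gamma_j$ have orders at least $j/2$ and $(j+1)/2$. Every $w_i$ is at least $1/2$, so by (3) the same is true of $Q_j$.

This property of the coefficients is preserved by a shift of $\theta$ whose real and imaginary parts have orders at least $1/2$ and $1$. Hence each $\xi_i$ has order at least its weight $w$. Consequently, if $v,v'$ lie in a fixed multiple of $\Pi(\delta)$ and $v-v'\in\varepsilon\Pi(\delta)$, then
$$\xi_i(v,\delta)-\xi_i(v',\delta)=O(\varepsilon\delta^{w}).\tag{4}$$

*The outer box.* Let $K\in S(\delta)$ and $\sigma=\delta$. Since all $\operatorname{Im}\theta_l\ge0$,
$$-B_1=\sum_l\operatorname{Im}\theta_l,\qquad -2A_2\ge\sum_l(\operatorname{Re}\theta_l-\varphi)^2 .$$
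So the coordinates of weight one are nonnegative. Let $\eta$ be their sum plus $|t|^2$. Then $\operatorname{Im}\theta_l=O(\eta)$ and $\operatorname{Re}\theta_l-\varphi=O(\sqrt\eta)$, so each normal coordinate of weight $w$ is $O(\eta^w)$. Now (N2) and (N3) give $\delta=\Phi(\xi,t)\asymp\eta$.

Therefore $v$ and $\varphi$ are $O(\sqrt\delta)$. Undoing the shift and using (3) gives $\operatorname{Re}\gamma_j=O(\delta^{j/2})$ and $\operatorname{Im}\gamma_j=O(\delta^{(j+1)/2})$. The slacks are $O(\delta)$, so $v\in C\,\Pi(\delta)$.

*The inner box.* For each $\lambda$ choose a monic $A$ of degree $\mu$ whose roots are real, simple and symmetric about $0$. Let $\xi^\circ$ consist of the coordinates (2) of the polynomials $A-\mathrm iA'$, together with slacks equal to $1$. Write $\eta\cdot\xi$ for the result of multiplying each coordinate of weight $w$ by $\eta^w$.

If $\xi$ is near $\xi^\circ$, the polynomial (2) belonging to $\eta\cdot\xi$ is
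$$\eta^{\mu/2}(\tilde A+\mathrm i\sqrt\eta\,\tilde B)(\theta/\sqrt\eta),$$
with real $\tilde A,\tilde B$ near $A,-A'$. A root $\zeta$ of $\tilde A$ gives a root $\zeta-\mathrm i\sqrt\eta\,\tilde B(\zeta)/\tilde A'(\zeta)+O(\eta)$ of $\tilde A+\mathrm i\sqrt\eta\tilde B$. For small $\eta$ this lies in the upper half-plane, uniformly for $\xi$ near $\xi^\circ$.

By (N2), $\Phi(\eta\cdot\xi^\circ,0)\asymp\eta$. Choose $\eta\asymp\delta$ for which this value is $\delta$, and let $K_\delta$ be the corresponding controller. It belongs to $S(\delta)$, hence to the outer box. By (4), if $\varepsilon$ is a small constant, every controller in $K_\delta+\varepsilon\Pi(\delta)$ has coordinates $\eta\cdot\xi$ at $\sigma=\delta$ with $\xi$ near $\xi^\circ$. It therefore belongs to $S(\delta)$. ∎

## 4. MINIMIZERS FOR GENERIC PLANTS

There are no bounds in this section or the next. Our use of Sard's theorem is in the spirit of Drusvyatskiy et al. (2016). Their general theory perturbs the objective and constraints freely, whereas we may perturb only the plant.

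**Proposition 3.** For almost every plant, every local minimizer has positive root radius, is nondegenerate, has $x,y$ coprime, and satisfies $0\le e\le c\le k-1$. Distinct local minimizers have distinct root radii.

**Proof.** *Step 1: the constraints.* The space $a\mathcal P_{N-2}+b\mathcal P_{N-2}$ is a hyperplane $\ker L$ in $\mathcal P_{2N-2}$. The functional $L$, up to scale, depends rationally on the plant.

Conversely, a generic $L$ arises from a plant. To see this, solve $L(a\mathcal P_{N-2})=L(b\mathcal P_{N-2})=0$ for monic $a,b$ of degrees $N,N-1$, with no $z^{N-1}$ term in $a$. For positive definite $L$ these are coprime, by the three-term recurrence for orthogonal polynomials, so they are coprime generically. It is thus enough to discard null sets of $L\in\mathbb R^{n+k}$.

For generic $L$ the $k$ forms $p\mapsto L(z^jp)$, $0\le j<k$, are independent on $\mathcal P_n$. They vanish on $a\mathcal P_d+b\mathcal P_d$, which has codimension $k$. So the closed-loop polynomials are exactly the monic $p$ of degree $n$ with $L(p\mathcal P_{k-1})=0$. Generically $z^n$ is not among them, so the root radius is positive. Equivalently,
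$$L(f)=\sum\operatorname{Res}\frac{fg}{p}\qquad\text{for a unique }g\in\mathcal P_{n-1}.$$

If $x,y$ are coprime, there is a unit $\tau$ modulo $p$ with $b\equiv\tau x$ and $a\equiv-\tau y$. Thus
$$av_x+bv_y\equiv\tau\,(xv_y-yv_x)\pmod p.\tag{5}$$
Since $x\mathcal P_{N-2}+y\mathcal P_{N-2}=\mathcal P_{n-2}$, we have $\sum\operatorname{Res}f\tau g/p=0$ for all $f\in\mathcal P_{n-2}$. Hence $\tau g$ is a nonzero constant modulo $p$, and $g$ is a unit.

*Step 2: transversality.* Factor $p=q^Aq^I$ into monic active and inactive parts, and let $n_I=\deg q^I$. Fixing the pattern of active multiplicities defines one of finitely many manifolds $\Sigma$. Its local coordinates are $\sigma=\log\rho$, the arguments of the $c$ active pairs, and the coefficients of $q^I$.

The map $(L,p)\mapsto(L(z^jp))_{j<k}$ is a submersion in $L$. By Sard's theorem, for almost every $L$ the constraints have surjective differential on every $\Sigma$ at every feasible point. This is (N1). We assume it for all smaller controller orders too. A local minimizer then has a unique multiplier $h\in\mathcal P_{k-1}$, necessarily nonzero, with
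$$d\sigma(\dot p)=L(h\dot p)\qquad(\dot p\in T_p\Sigma).\tag{6}$$

*Step 3: coprimality.* Suppose that a local minimizer is $GK_1$, with $G$ monic and nonconstant, so that $p=Gp_1$. For every nearby $G'$ with roots of modulus less than $\rho(p)$, the polynomial $G'p_1$ is also a local minimizer, and $\rho(p_1)=\rho(p)$. Let $h'$ be its multiplier. Then $G'h'$ satisfies (6) for $p_1$ in the problem of lower order. That multiplier is unique and nonzero, so it cannot be divisible by infinitely many $G'$. This contradiction shows that $x,y$ are coprime.

*Step 4: a dimension count.* Put $\omega=zgh$. Varying $q^I$, the arguments and $\sigma$ in turn transforms (6) into
$$q^I\mid gh,\qquad \operatorname{Im}\omega(\lambda)=0\ \text{ for active }\lambda,\qquad \sum_\lambda\mu_\lambda\omega(\lambda)=-1.\tag{7}$$
As $g$ is a unit, $h=q^Ih_1$. Thus $e=k-1-n_I\ge0$ and $h_1\in\mathcal P_e$. Also $e\le c$, by (N1).

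The pairs $(p,h_1)$ form a space of dimension $c+k+1$. Requiring $h_1$ to vanish at $j$ active pairs costs $2j$ dimensions. The last two conditions in (7), if consistent, then impose $c+1-j$ conditions on $g$. So these triples $(p,h_1,g)$ form a set of dimension at most $n+k-j$.

Semialgebraic sets of triples of dimension less than $n+k$ give null sets of $L$. We may therefore assume:

- **(a)** $\deg h=k-1$, and no two roots of $h$, equal or not, have product $\rho^2$. In particular $h$ has no root of modulus $\rho$.
- **(b)** At each active root, $\omega(\lambda)\ne0$, and $\operatorname{Re}\lambda\omega'(\lambda)\neq0$ if $\mu_\lambda\ge2$.

Indeed, (a) fails only on a lower-dimensional set of $(p,h_1)$. Given (a), the failure of (b) is an additional linear condition on $g$.

*Step 5: (N2).* By (6), on the space of all $(p,\sigma)$ we have $d\sigma=\sum\Phi_i\,d\xi_i+L(h\,dp)$, where $\Phi_i=\partial\Phi/\partial\xi_i(0)$. Let the $\gamma_j$ denote the polar coefficients of $\dot p/p$. At fixed $\sigma$, taking residues gives
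$$\sum_i\Phi_i\,d\xi_i=-L(h\dot p)=\sum_\lambda\big(-\mathrm i\,\omega(\lambda)\gamma_1+\lambda\omega'(\lambda)\gamma_2+\cdots\big).$$
By (b), $\Phi_i\neq0$ for the coordinates of weight one.

To find the signs, use (N1) to prescribe one polynomial (2) as $(\theta-\mathrm i\eta)^\mu$ or $\theta^{\mu-2}(\theta^2-\eta)$, with $\eta>0$. Set $t$ and the other normal coordinates to zero. Local minimality gives $\Phi\ge0$ along these curves, so $\Phi_i>0$.

*Step 6: (N3).* Consider the constraints together with (6), as equations in $(L,p,h)$. They are submersive wherever $g$ is a unit and $h$ is nonzero at the active roots:

- Varying $L$ moves the constraints.
- With the constraints held, varying $h$ moves $gh$ modulo $q^I$ freely.
- Varying $g$ at the active roots, while fixing it modulo $q^I$, moves the other $c+1$ equations in (7).

By Sard's theorem, for almost every $L$ the Jacobian in $(p,h)$ is nonsingular at all such solutions. This Jacobian is the bordered Hessian. At a local minimizer, (N3) follows. Nondegeneracy implies, by the proof of the outer inclusion in Theorem 2, that the minimizer is isolated.

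*Step 7: $c\le k-1$.* We use a perturbation similar to that of Debus et al. (2024). Let $s$ be the monic polynomial with a simple zero at each nonreal active root. The polynomials
$$\dot p=(p/s)\,z^cP(z+\rho^2/z),\qquad P\in\mathcal P_{c-1},$$
form a $c$-dimensional subspace of $T_p\Sigma$. Adding a small one to $p$ leaves the root radius unchanged. By (6), the constraints have rank at most $k-1$ on this subspace. If $c\ge k$, the minimizer would not be isolated.

*Step 8: distinct values.* By Step 6 and the implicit function theorem, $(K,p,h)$ continues analytically over a ball of plants, with the same multiplicities. Call this continuation a *branch*. Countably many branches, on balls as small as desired, cover all the minimizers under consideration.

Differentiating the constraints along a branch gives $d\sigma=-(dL)(hp)$. If two branches have equal radii on a set of positive measure, analyticity therefore gives $hp=h'p'$ on their common domain. By (a), $p$ and $p'$ have the same active factor. Write $K'=K+v$. By (5), $q^A$ divides $xv_y-yv_x$, whose degree is at most $2d<n_A$. So $v=0$. ∎

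**Lemma 4.** At a minimizer as above, the map along its branch from the plant to $(K,p,[h_1])\in\mathbb R^m\times\Sigma\times\mathbb P(\mathcal P_e)$ is a submersion.

**Proof.** We construct an analytic local right inverse. For nearby $(K,p,h_1)$, coprimality lets us solve $ax+by=p$ analytically for a nearby plant. We may then replace the plant by $(a-Ty,\,b+Tx)$ with $T\in\mathcal P_k$, which replaces $\tau$ by $\tau+T$.

Up to the scale of $h=q^Ih_1$, conditions (7) say that $\lambda h(\lambda)/\tau(\lambda)$ is real at the $c$ active pairs. Up to nonzero real factors, the derivatives in $T$ of these conditions are the values at those points of
$$\operatorname{Im}\big(T(z)\,\overline{zh(z)}\big),\qquad z=\rho\exp\mathrm i\vartheta .$$
This is a sine polynomial in $\vartheta$ of degree at most $k$.

If it vanishes identically, then $zh$ divides $T(z)\,z^{k-1}h(\rho^2/z)$. By (a), $T$ is then a real multiple of $zh$. The map from $\mathcal P_k$ thus has a one-dimensional kernel, and its image is the whole $k$-dimensional space of sine polynomials. These interpolate arbitrary values at $c\le k$ points of $(0,\pi)$.

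The implicit function theorem now supplies $T$. By local uniqueness, the resulting solution lies on the given branch. ∎

## 5. THE POSITION OF THE BOX

Fix a branch. For $j\ge0$, let $F_j\subset\mathcal V$ be the common kernel of the coordinates $v_i$ with $w_i>j/2$, and let $r_j$ be its codimension. Then $F_0=0$ and $\kappa=\frac12\sum_{j\ge0}r_j$.

For $j\ge1$, membership in $F_j$ says that at each active root $R_v$ has a pole of order at most $j$, with real coefficient of $\theta^{-j}$. Put $f=xv_y-yv_x$. By (5), the polar parts of $R_v$ are those of a real constant times $zh_1f/(\omega q^A)$. Since $\omega(\lambda)$ is real and nonzero, we may impose the same conditions on
$$z\,h_1f/q^A.\tag{8}$$

Explicitly, $f$ must be divisible by
$$D_j=\prod_{\lambda\notin\mathbb R}(z-\lambda)^{(\mu_\lambda-j)_+}\prod_{\lambda\in\mathbb R}(z-\lambda)^{(\mu_\lambda-2\lfloor j/2\rfloor)_+}.$$
Each pair with $\mu_\lambda\ge j$ also imposes a *phase condition*
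$$\alpha_\lambda h_1(\lambda)\,(f/D_j)(\lambda)=\alpha_{\bar\lambda}h_1(\bar\lambda)\,(f/D_j)(\bar\lambda),\tag{9}$$
where the nonzero factors $\alpha$ are rational functions of the active roots.

These conditions involve only the parameters $K$, $\rho$, the arguments of the active roots, and $h_1$. By Lemma 4, these fill an open set as the plant ranges over any ball, with $h_1$ taken up to scale. For a subspace $W\subset\mathcal V$, let $r_j(W)$ be the generic rank of the conditions on $W$, so that generically $r_j(W)=\dim W-\dim(W\cap F_j)$.

**Lemma 5.** For every $W$ and $j$, we have $r_j(W)\ge r_j\dim W/m$.

**Proof.** The case $j=0$ is trivial. For the others we first reduce to special $W$ by submodularity, as in Aka et al. (2018).

The function $r_j(W)-r_j\dim W/m$ is submodular, so its minimizers are closed under sums and there is a largest one. For $\alpha\ne0$, applying $(x,y)\mapsto(x,\alpha y+\alpha'x)$ to both $K$ and $v$ multiplies $f$ by $\alpha$. The largest minimizer is therefore invariant under these maps. It suffices to treat
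$$W=W_x\times W_y,\qquad W_x\subset W_y .$$

We allow complex parameters, replacing $\bar\lambda$ by $\rho^2/\lambda$. The real parameters are Zariski dense, and specialization cannot raise a rank. Scaling $K$ has no effect, so $x$ need not be monic. For a pair $K_1=(x_1,y_1)$ of degree $d_1\le d$, put $f_1=x_1v_y-y_1v_x$.

*Claim.* Let $D$ have degree $r\le2d_1+1$. Suppose that its roots are among $\pm\rho$, the $\lambda$ and $\rho^2/\lambda$, and further independent variables, all taking generic values. Then, for generic $K_1$, the map $v\mapsto f_1\bmod D$ has rank at least $r\dim W/m$ on $W$.

To prove this, let $\mathcal A=\mathbb C[z]/(D)$. The map $K_1\mapsto\psi=y_1/x_1\in\mathcal A$ has surjective differential, since $r\le 2d_1+1$. So $\psi$ is generic, and the rank is $\dim(\overline W_y+\psi\overline W_x)$, where bars denote images in $\mathcal A$. For a divisor $D'$ of $D$, let $n_x(D')$ and $n_y(D')$ be the dimensions of $W_x$ and $W_y$ modulo $D'$. We show by induction on $r$ that the rank is at least
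$$\min_{D'\mid D}\big(r-\deg D'+n_x(D')+n_y(D')\big).\tag{10}$$

If the sum $\overline W_y+\psi\overline W_x$ is direct, take $D'=D$. Otherwise some nonzero $\chi\in\overline W_x$ has $\psi\chi\in\overline W_y$. At a point of maximal rank, the derivative of a family of linear maps sends the kernel into the image. Hence $\mathcal A\chi\subset\overline W_y+\psi\overline W_x$. This ideal is generated by a proper divisor $D'$ of $D$. The rank is thus $r-\deg D'$ plus the rank modulo $D'$, and induction proves (10).

Now let $r'=\deg D'\le m$. From each of the pairs $\{\rho,-\rho\}$ and $\{\lambda,\rho^2/\lambda\}$, keep a root of larger multiplicity in $D'$. Keep also the further variables. The retained roots are independent variables, of total multiplicity at least $r'/2$.

By the nonvanishing of Wronskians, vanishing to order $l$ at a generic point lowers the dimension of a space of polynomials by $l$, or to zero. A space of dimension $i\le d$ therefore has dimension at least $\min(i,r'/2)\ge r'i/m$ modulo $D'$. This applies to $W_x$, and to $W_y$ unless $W_y=\mathcal P_d$. In that last case $n_y=\min(r',d+1)$, which is at least $r'(d+1)/m$. In all cases $n_x+n_y\ge r'\dim W/m$, and (10) proves the claim.

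*The case $j\ge2$.* We may assume $r_j>0$, so some active root is multiple. At least $c+1$ of the $n_A-c$ normal coordinates then have weight one. With $d_1=d-(c-e)$,
$$r_j\le n_A-2c-1\le2d_1+1 .$$

Take $K=TK_1$, where $T$ has degree $c-e$ and no active root as a zero. The conditions on $f_1$ are $D_j\mid f_1$ and (9), with $h_1T$ in place of $h_1$. In this form of the conditions, specialize $h_1T$, which has degree $c$, to vanish at one member of each active pair. Each phase condition becomes the vanishing of $f_1/D_j$ at the other member. Altogether, a polynomial of degree $r_j$ must divide $f_1$, and the claim applies.

*The case $j=1$.* Here $\dim F_1=c-e$, so we may assume $\nu=c-e-1\ge0$. Put $d_1=d-\nu$ and
$$E=(q^A/s)\,z^eh_1(\rho^2/z),$$
with $s$ as in Step 7. Generically $\deg E=2d_1$, and $r_1=2d_1+\nu$.

If $f=E\,z^\nu P(z+\rho^2/z)$ with $P\in\mathcal P_\nu$, then (8) is real on the circle $|z|=\rho$ and has at most simple poles. The map $v\mapsto f$ is an isomorphism of $\mathcal V$ onto $\mathcal P_{2d}$. By dimension, these $f$ describe all of $F_1$. Thus for $v\in F_1$, the polynomial $E$ divides $f$, and $z^{-\nu}f/E$ takes equal values at $\zeta$ and $\rho^2/\zeta$.

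Impose this equality at generic points $\zeta_1,\dots,\zeta_\nu$, and take $K=K_1\prod_i(z-\rho^2/\zeta_i)$. The conditions become $E\mid f_1$ and $f_1(\zeta_i)=0$. By the claim, the first has rank at least $2d_1\dim W/m$. Each $\zeta_i$ raises the rank by one, unless $f_1$ already vanishes identically on the kernel. If all of them raise it, the rank is at least $r_1\dim W/m$.

Otherwise, on the kernel $v_x$ is a multiple of $x_1$ and determines $v$. For generic $x_1$ the kernel then has dimension at most
$$(\dim W_x-d_1)_+\le\frac{\nu+1}{d+1}\dim W_x\le\frac{\nu+1}{m}\dim W .$$
Since $r_1=m-\nu-1$, this is again the required inequality. ∎

## 6. PROOF OF THE MAIN THEOREM

An optimal controller with no active bound is an unconstrained local minimizer. Proposition 3 gives uniqueness and nondegeneracy. The sublevel sets of $\rho$ are compact, so $S(\delta)$ shrinks to this controller, and Theorem 2 gives the volume. There are at most $2c+2\le2k$ distinct active roots and $n_A\ge2d+2$. The Cauchy–Schwarz inequality in (1) then gives the lower bound on $\kappa$.

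It remains to estimate $\rho_\beta$. We may work on one branch $K_*(\Gamma)$, over a small ball $\mathcal B$ of plants. Let $M(\Gamma)$ be the invertible matrix with rows $v_1,\dots,v_m$, chosen to depend analytically on $\Gamma$.

*Lower bound.* By Lemma 4, we can use local coordinates $\Gamma=(K_*,\Gamma')$. For fixed $\Gamma'$ and fixed nearby $K$, the map $K_*\mapsto M(\Gamma)(K-K_*)$ is uniformly bi-Lipschitz if $\mathcal B$ is small. So, for each integer $C$, the plants with $K\in K_*+C\,\Pi(\delta)$ have measure $O(\delta^\kappa)$.

There are $O(2^{m\beta})$ relevant grid points $K$. Choose $\delta$ with $\delta^\kappa=2^{-m\beta}\beta^{-2}$. The Borel–Cantelli lemma and Theorem 2 show that, for almost every plant, $S(\delta)$ contains no grid point once $\beta$ is large.

*Upper bound.* We use two results of Kleinbock and Margulis (1998). Beresnevich et al. (2010) use the same theory to construct integer polynomials with prescribed small derivatives.

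Call a function $\psi$ *$(C,\alpha)$-good* on a set if, on every ball $\mathcal B'$ in that set, $\{|\psi|<\varepsilon\}$ has relative measure at most $C(\varepsilon/\sup_{\mathcal B'}|\psi|)^\alpha$ for all $\varepsilon>0$.

- **Their Proposition 3.4 and Lemma 3.1.** Given finitely many real analytic functions near a point, all their linear combinations, and maxima of moduli of such combinations, are $(C,\alpha)$-good on one neighborhood, with common $C,\alpha>0$.
- **Their Theorem 5.2.** Let $H:3^m\mathcal B\to GL_m(\mathbb R)$ and $0<c_0\le1/m$. Suppose that, for every nonzero exterior product $\mathbf z$ of integer vectors, $\|H\mathbf z\|_\infty$ is $(C,\alpha)$-good on $3^m\mathcal B$ and has supremum at least $c_0$ on $\mathcal B$. Then, for $\varepsilon\le c_0$, the points of $\mathcal B$ where $H\mathbb Z^m$ has a nonzero vector of norm less than $\varepsilon$ have relative measure at most $C'(\varepsilon/c_0)^\alpha$. Here $C'$ depends only on $C$ and the dimensions.

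For $0<\delta\le1$, put
$$H_\delta=\operatorname{diag}(\delta^{\kappa/m-w_i})\,M .$$
Its determinant does not depend on $\delta$. The coordinates of $H_\delta\mathbf z$ are linear combinations of the minors of $M$, so the goodness hypothesis holds uniformly in $\delta$.

Let $\mathbf z$ be a nonzero decomposable $l$-vector, spanning a real subspace $W$. Choose a plant in $\mathcal B$ at which all the ranks $r_j(W)$ are attained. Select rows of $M$ greedily, in order of decreasing weight, to obtain a set $J$ of $l$ rows that are independent on $W$. By Lemma 5,
$$\sum_{i\in J}w_i=\frac12\sum_{j\ge0}r_j(W)\ge\frac{l\kappa}m .$$
For every $J$ of total weight at least $l\kappa/m$, we have $|(H_\delta\mathbf z)_J|\ge|(M\mathbf z)_J|$. We have just shown that one such $(M\mathbf z)_J$ is not identically zero on $\mathcal B$. Compactness of the Grassmannians now gives
$$\sup_{\mathcal B}\|H_\delta\mathbf z\|_\infty\ge c_0\|\mathbf z\|_\infty,$$
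with $c_0>0$ independent of $\delta$ and $\mathbf z$. This verifies the remaining hypothesis.

Take $\delta=2^{-j}$ and $\varepsilon=j^{-2/\alpha}$. By the Borel–Cantelli lemma, for almost every plant and all large $j$, the lattice $H_\delta\mathbb Z^m$ has no nonzero vector shorter than $\varepsilon$. Minkowski's second theorem bounds its last successive minimum, and hence its covering radius, by $O(\varepsilon^{1-m})$. So for some $C_1$, every cube of side $j^{C_1}$ contains a lattice point.

The matrix $H_\delta$ maps $2^\beta\big(K_\delta+C^{-1}\Pi(\delta)\big)$ to a cube of side $2C^{-1}2^\beta\delta^{\kappa/m}$. Choose the largest $j$ for which this side is at least $j^{C_1}$. By Theorem 2, $S(\delta)$ then contains a controller with coefficients in $2^{-\beta}\mathbb Z$. This choice gives $\delta\le2^{-m\beta/\kappa}\beta^{O(1)}$, as required. ∎

## 7. EXAMPLES

**Example 1.** Take $d=N-2$ and no bounds, so that $n=2d+2$. Every monic real polynomial of degree $n$ with root radius at most $r$ is a convex combination of the polynomials $(z-r)^j(z+r)^{n-j}$ (Fam and Meditch, 1978). Suppose that $L$ vanishes on $(z-r)^n$ and is positive on the other $n$ of these basis polynomials. Then $(z-r)^n$ is the unique optimal polynomial.

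As $r>0$ varies, such functionals form a nonempty open set, because $r$ is a simple zero of $L((z-r)^n)$. By Step 1 they yield a nonempty open set of plants, on which $\kappa=d+(d+1)^2$. For almost all of these plants, each further binary digit of accuracy costs asymptotically
$$\frac{d^2+3d+1}{2d+1}$$
digits per coefficient. The worst-case estimate for rounding is $2d+2$. The ratio tends to $1/4$ as $d$ grows.

**Example 2.** Table 1 evaluates (1) on the patterns reported for the fifth-order plant in Example 1 of Eaton et al. (2015). Where their text leaves a pattern incomplete, we complete it using $e\le c$. These entries assume that the reported minimizers are nondegenerate, which we have not verified. Theorem 1 itself makes no assertion about an individual plant.

Table 1. Exponents for the reported activity patterns

| $d$ | bounds | active multiplicities | $n_B$ | $\kappa$ | $\kappa/(2d+1)$ |
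|---|---|---|---|---|---|
| 1 | none | 2, 2, 1, 1 | 0 | 7/2 | 7/6 |
| 2 | none | 3, 3, 1 | 0 | 7 | 7/5 |
| 3 | none | 8 | 0 | 19 | 19/7 |
| 2 | $\pm1.5$ | seven simple roots | 2 | 5 | not covered |

For $d=2$, imposing the bounds changes the volume of the nearly optimal set near the minimizer from order $\delta^7$ to order $\delta^5$. This is consistent with their observation that the bounded problems are easier to solve accurately.

## 8. CONCLUSIONS

For almost every plant without active bounds at the optimum, the active multiplicities determine both the volume of the nearly optimal set and the word length needed to enter it. In total, the $2d+1$ coefficients need $\log_2(1/\operatorname{vol}S(\delta))$ digits, up to $O(\log\log(1/\delta))$.

With active bounds we have proved only the local box and volume statements, assuming nondegeneracy. It remains open whether nondegeneracy is generic in that case, and how the word length depends on the arithmetic of $\ell$ and $u$.
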